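\documentclass[pra,aps,twocolumn]{revtex4}

\usepackage{amsmath,amssymb,amsfonts,mathptmx}
\usepackage{hyperref}

\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \bu {\mathbf{u}}
\def \bv {\mathbf{v}}
\def \be {\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Simplified analysis of trace estimation with mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short derivation of the exact single shot variance of the trace estimator of Fitzsimons, Osborne, Roberts and Fitzsimons, which probes an $n\times n$ matrix with a random vector from $n+1$ mutually unbiased bases. When the traceless part of each probe's projector is labelled by the basis it came from, the $n(n+1)$ probes become a single orthonormal basis. The possible errors of the estimator are the coordinates of one vector in this basis, so the variance is that vector's squared length divided by $n(n+1)$. The argument applies to every complete set of mutually unbiased bases and to every complex matrix.
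\end{abstract}

\maketitle

\section{Introduction}

Large matrices are often easy to apply to a vector but expensive to write down. Their traces are needed in tasks ranging from the fitting of smoothing splines \cite{hutchinson} to the counting of triangles in graphs \cite{avron}, and are commonly estimated by evaluating $\x^\dagger A\x$ at random probes $\x$ \cite{martinsson,epperly}. A good distribution of probes has small variance and consumes few random bits \cite{toledo}.

Fitzsimons, Osborne, Roberts and Fitzsimons \cite{forf} met both requirements by drawing $\x$ from a complete set of mutually unbiased bases (MUBs). Their main theorem is an exact formula for the variance, proved by identifying an operator on $\mathbb{C}^n\otimes\mathbb{C}^n$ as the projector onto the symmetric subspace. The formula is equivalent to the statement that complete sets of MUBs are projective 2-designs \cite{zauner,barnum,designs}, and to an identity of Larsen and Ivanovi\'c for measurement probabilities \cite{larsen,ivanovic92}. The simplest earlier proof we know rests on the decomposition of the traceless matrices into $n+1$ orthogonal subspaces \cite{ivanovic81,wootters}, and computes the projection of $A$ onto each.

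In this note we obtain the formula from one application of Parseval's identity. We take from that earlier work the use of traceless projectors and a count of dimensions. We also use the familiar fact that the vertices of a centred regular simplex become orthogonal when a suitable constant coordinate is appended, the most basic example of a Naimark complement (see Sec.~2.2 of \cite{fickus}). Our contribution is to append a different coordinate for each basis, which makes the subspaces and projections unnecessary. We have not found this proof in the literature.

Section~\ref{mubs} recalls the definition of MUBs, and Section~\ref{est} describes the estimators and states the theorem. The proof is in Section~\ref{proof}, and Section~\ref{compare} compares it with earlier ones. Section~\ref{example} works through a small instance of triangle counting.

\section{Mutually Unbiased Bases}\label{mubs}

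Let $n\geq2$. Orthonormal bases $B_1,\ldots,B_b$ of $\mathbb{C}^n$ are mutually unbiased if $|\x^\dagger\y|^2=1/n$ whenever $\x$ and $\y$ come from different bases. Together with orthonormality, this says that
\begin{equation}\label{eq:mub}
|\x^\dagger\y|^2-\frac1n+\frac{\delta_{jk}}{n}=\delta_{\x\y}
\qquad(\x\in B_j,\ \y\in B_k).
\end{equation}
The idea of the proof is to read the left side of Eq.~\ref{eq:mub} as an inner product.

A set of $b=n+1$ MUBs is called complete. Complete sets exist whenever $n$ is a prime power \cite{wootters,constructions}. As in \cite{forf}, this fact serves only to supply the probes. The analysis uses nothing about how they were constructed.

\section{Trace Estimators}\label{est}

We consider two ways of choosing a unit vector $\x$. In both, the estimate of $\Tr(A)$ is $T=n\,\x^\dagger A\x$.
\begin{itemize}
\item \textbf{Fixed basis estimator:} $\x$ is uniform on one orthonormal basis $B$.
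\item \textbf{MUBs estimator:} $\x$ is uniform on the $n(n+1)$ vectors of a complete set of MUBs.
\end{itemize}
The second choice has $\log_2(n)+\log_2(n+1)$ bits of entropy, and rejection sampling makes it exactly with $\mathcal{O}(\log n)$ fair bits on average. We write $V=E(|T-E(T)|^2)$ for the single shot variance. The result to be proved is the following.

\medskip
\noindent\textbf{Theorem.} \emph{For every complete set of MUBs in $\mathbb{C}^n$ and every complex $n\times n$ matrix $A$, the MUBs estimator has mean $\Tr(A)$ and variance}
\begin{equation}\label{eq:main}
V_\text{MUBs}=\frac{n}{n+1}\Tr(A^\dagger A)-\frac{1}{n+1}|\Tr(A)|^2 .
\end{equation}

For Hermitian $A$, and in particular for real symmetric $A$, the right side is $\frac{n}{n+1}\Tr(A^2)-\frac1{n+1}\Tr(A)^2$, which is the formula of \cite{forf}. Table~\ref{tab} sets it beside the variances of Hutchinson's estimator and the Gaussian estimator. These return $\x^TA\x$ for a vector of independent random signs or independent standard normal entries, respectively.

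\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & $V$ & Largest $V/\Tr(A^2)$ & Entropy in bits\\ \hline
Fixed basis & $n\sum_{\x\in B}(\x^\dagger A\x)^2-\Tr(A)^2$ & $n-1$ & $\log_2(n)$\\
MUBs & $\frac{n}{n+1}\Tr(A^2)-\frac1{n+1}\Tr(A)^2$ & $\frac{n-1}{n+1}$ & $\log_2(n)+\log_2(n+1)$\\
Hutchinson \cite{hutchinson} & $2\left(\Tr(A^2)-\sum_iA_{ii}^2\right)$ & $\frac{2(n-1)}{n}$ & $n$\\
Gaussian \cite{toledo} & $2\Tr(A^2)$ & $2$ & $\infty$\\ \hline
\end{tabular}
\caption{The four estimators compared in \cite{forf}, for nonzero positive semi-definite $A$. In the last two rows $A$ is real, and the variances are quoted for comparison only.}\label{tab}
\end{table*}

\subsection{Analysis of fixed basis estimator}

The numbers $\x^\dagger A\x$ with $\x\in B$ are the diagonal entries of $A$ in the basis $B$, so
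\begin{equation}\label{eq:mean}
E(T)=\sum_{\x\in B}\x^\dagger A\x=\Tr(A).
\end{equation}
If $A$ is positive semi-definite, their squares sum to at most $\Tr(A^2)$. Moreover $\Tr(A)^2\geq\Tr(A^2)$, because the eigenvalues are non-negative. Hence
\[
V_\text{fixed}=n\sum_{\x\in B}(\x^\dagger A\x)^2-\Tr(A)^2\leq(n-1)\Tr(A^2),
\]
with equality for $A=\x\x^\dagger$, $\x\in B$.

\subsection{Analysis of MUBs estimator}\label{proof}

We now prove the theorem. The mean is $\Tr(A)$, since Eq.~\ref{eq:mean} holds in each basis.

Consider the pairs $(M,\bu)$ in which $M$ is a traceless complex $n\times n$ matrix and $\bu\in\mathbb{C}^{n+1}$, with the usual inner product
\[
\langle(M,\bu),(N,\bv)\rangle=\Tr(M^\dagger N)+\bu^\dagger\bv.
\]
They form a space of dimension $(n^2-1)+(n+1)=n(n+1)$. With $\be_j$ the $j$th standard basis vector of $\mathbb{C}^{n+1}$, put
\begin{equation}\label{eq:lift}
f_\x=\left(\x\x^\dagger-\frac In,\ \frac{\be_j}{\sqrt n}\right)\qquad(\x\in B_j).
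\end{equation}
For $\x\in B_j$ and $\y\in B_k$, Eq.~\ref{eq:mub} gives
\begin{equation}\label{eq:gram}
\langle f_\x,f_\y\rangle=|\x^\dagger\y|^2-\frac1n+\frac{\delta_{jk}}n=\delta_{\x\y},
\end{equation}
so the $n(n+1)$ vectors $f_\x$ are an orthonormal basis. The coordinates of $a=(nA-\Tr(A)I,\ \mathbf{0})$ in this basis are
\begin{equation}\label{eq:coord}
\langle f_\x,a\rangle=n\,\x^\dagger A\x-\Tr(A),
\end{equation}
which are exactly the errors of the estimator. By Parseval's identity their mean square is
\begin{equation}\label{eq:parseval}
V_\text{MUBs}=\frac{\|a\|^2}{n(n+1)}=\frac{n^2\Tr(A^\dagger A)-n|\Tr(A)|^2}{n(n+1)}.
\end{equation}
This is Eq.~\ref{eq:main}, and the proof is complete. \hfill$\square$

\medskip
The worst case bounds of \cite{forf} follow at once. For Hermitian $A$, dropping the last term of Eq.~\ref{eq:main} gives
\[
V_\text{MUBs}\leq\frac n{n+1}\Tr(A^2),
\]
with equality when $A$ is traceless. For positive semi-definite $A$, the inequality $\Tr(A)^2\geq\Tr(A^2)$ gives
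\[
V_\text{MUBs}\leq\frac{n-1}{n+1}\Tr(A^2),
\]
with equality when $A$ has rank one.

The latter bound is smaller than the fixed basis worst case by a factor of $n+1$. For Hutchinson's estimator on positive semi-definite matrices, the worst case in Table~\ref{tab} comes from $\sum_iA_{ii}^2\geq\Tr(A)^2/n\geq\Tr(A^2)/n$, with equality for the all-ones matrix. The MUBs estimator improves on it by a factor of $2(n+1)/n$. This compares worst cases only, since Hutchinson's estimator is exact on diagonal matrices.

If $n$ is not a prime power, we pad $A$ with zeros, as in \cite{forf}, to the next prime power $q$. Powers of two show that $q<2n$. Neither $\Tr(A)$ nor $\Tr(A^\dagger A)$ changes, so Eq.~\ref{eq:main} holds with $q$ in place of $n$, and the cost remains $\mathcal{O}(\log n)$ random bits.

The same proof also handles any number $b$ of MUBs. With labels $\be_j\in\mathbb{C}^b$, the $f_\x$ are $nb$ orthonormal vectors in dimension $n^2-1+b$, which gives the known bound $b\leq n+1$. For $\x$ uniform on the $nb$ probes, Bessel's inequality in place of Parseval's identity gives
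\[
V\leq\frac{n\Tr(A^\dagger A)-|\Tr(A)|^2}{b}.
\]
For density matrices this is Theorem~1 of Wu, Yu and M{\o}lmer \cite{wu}.

\subsection{Comparison with earlier proofs}\label{compare}

We know of three earlier routes to Eq.~\ref{eq:main} that cover arbitrary complete sets.

The first works with tensor squares. In \cite{forf} one bounds the rank of $P=\frac12\sum_\x(\x\x^\dagger)^{\otimes2}$, computes $\Tr(P)$ and $\Tr(P^2)$, and uses an extremal argument to conclude that $P$ is a projector. One then identifies its range and evaluates $\Tr(PA^{\otimes2})$. The proof of the 2-design property in \cite{designs} likewise sums fourth powers of overlaps, and then analyses equality in the Welch bound. None of these steps occurs in Section~\ref{proof}.

The second, and closest, uses the geometry of \cite{ivanovic81,wootters}, of which concise accounts are given in \cite{bengtsson} and Sec.~2 of \cite{weiner}. The matrices $\x\x^\dagger-I/n$ from different bases are orthogonal, but those from one basis form a simplex and are neither orthogonal nor independent. The argument therefore has two levels. Across bases, one shows that the spans of the simplices are orthogonal, have dimension $n-1$ each, and so fill the traceless matrices. Within each basis, one identifies the orthogonal projection of $A$ onto the span and expresses its length through the samples $\x^\dagger A\x$. Pythagoras' theorem then combines the two levels.

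The third replaces each simplex by $n-1$ orthogonal unitary matrices, using a discrete Fourier transform (Theorem~3.4 of \cite{bandyopadhyay}, and the proof of Theorem~1 of \cite{wu}). This does produce a single orthogonal family. However, its orthogonality is checked with sums of roots of unity, and the coordinates of $A$ are Fourier coefficients of the samples. A further calculation is needed to return to the samples themselves.

The present proof keeps the overlap calculation and a dimension count, and removes the separate treatment of the individual bases. The labels in Eq.~\ref{eq:lift} cancel the inner products $-1/n$ inside each simplex, so Eq.~\ref{eq:gram} covers all pairs of probes at once. Since $a$ has no label component, the labels leave the samples unchanged. There is no projection to identify and no transform to undo.

\section{Numerical Example}\label{example}

A graph with adjacency matrix $G$ contains $\Tr(G^3)/6$ triangles. For the complete graph on three vertices, every quantity in the proof can be checked by hand. Here $A=G^3=9\bu\bu^\dagger-I$ with $\bu=(1,1,1)^T/\sqrt3$, so $\Tr(A)=6$ and $\Tr(A^2)=66$.

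Take a complete set of MUBs in $\mathbb{C}^3$, rotated so that one basis contains $\bu$. The error $T-6=27|\bu^\dagger\x|^2-9$ equals $18$ at $\bu$, equals $-9$ at the other two vectors of that basis, and vanishes at the remaining nine probes. The squared errors sum to $486$. On the other hand $a=(9G,\mathbf{0})$, so $\|a\|^2=81\cdot6=486$ as well. The variance is $486/12=40.5$, in agreement with the value $(3\cdot66-36)/4$ from Eq.~\ref{eq:main}. Hutchinson's estimator and the Gaussian estimator have variances $108$ and $132$ on this matrix.

\end{document}
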